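# Near-optimal sampling masks for total variation MRI of piecewise constant images with corners and junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel optimisation is used to design sampling masks for magnetic resonance imaging (MRI) with total variation regularisation. We determine the optimal worst-case value of this design problem, up to a logarithmic factor, for two-dimensional piecewise constant images with $C^2$ edges. The edges may form corners and transversal junctions, provided that no edge is tangent to a vertical line through such a point. From $m$ noise-free Fourier samples, a single weighted mask of Cartesian lines gives a squared $L^2$ error of order $m^{-2}$, up to logarithms, for all such images. No mask and no reconstruction method does better than $m^{-2}$ in the worst case. Compressed sensing estimates for total variation give $m^{-1}$. We also show that, for masks of bandwidth $O(m)$, comparing the inner objective with its value at the ground truth cannot give more than $m^{-3/2}$. Our proof instead uses the weights to localise the error caused by the corners.

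## 1 Introduction

Experimental design is a principal application of bilevel optimisation in imaging. Sherry et al. [17] use it to learn sampling patterns for MRI. Suonperä and Valkonen [18] identify weights on Cartesian lines with a single-loop method, and treat nonsmooth inner problems in [19]. On the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, a worst-case form of this problem is

$$
\mathcal V(m):=\inf_{\#\operatorname{supp}W\le m}\ \sup_{b\in\mathcal B}\ \sup_{u\in S(W;b)}\|u-b\|_2^2 , \tag{1.1}
$$

where $S(W;b)$ is the set of minimisers in $BV(\mathbb T^2)$ of the inner objective

$$
F(u)=\frac12\sum_{k\in\mathbb Z^2}W(k)\,|\hat u(k)-\hat b(k)|^2+\mathrm{TV}(u). \tag{1.2}
$$

Here $\mathcal B$ is a class of ground-truth images, and $\mathrm{TV}$ is the unsmoothed isotropic total variation. The mask $W:\mathbb Z^2\to[0,\infty)$ absorbs the regularisation parameter. A mask that is good for (1.1) is good for every training set and every test image in $\mathcal B$.

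The cited algorithms search for local solutions. They do not say how small the error can be made with $m$ samples, or which masks achieve this. We answer both questions up to a logarithmic factor.

The closest results come from compressed sensing. Following [5], the works [11, 15, 1] bound the error of discrete total variation minimisation by $s^{-1/2}$ times the best $s$-term $\ell^1$ approximation error of the gradient, where $s$ equals $m$ up to logarithms. For a continuum image with edges of unit length, the resulting squared $L^2$ error, including pixelation, is of order $m^{-1}$ up to logarithms. Sampling along random lines is analysed, also in the discrete setting, in [3, 16].

In the continuum, Holler and Wirth [10] recover images with axis-parallel edges by anisotropic total variation. De Castro, Duval, and Petit [8] treat the isotropic functional under a source condition. Other results change the reconstruction method. Kutyniok and Lim [12] obtain an essentially optimal rate with shearlets for a class of piecewise smooth images with one smooth edge. The methods of [14, 13] treat algebraic edges and a single smooth edge, respectively.

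However, most images have corners and junctions, and these are difficult for isotropic total variation. Rounding a corner lowers the regulariser to first order, and the source condition fails already for a square [6]. A comparison with the ground truth cannot rule out that the amount saved at one corner is spent on blurring all the other edges.

We prove that a suitable mask prevents this. Let $\mathcal B$ be the class of Assumption 2.1: piecewise constant images with $C^2$ edges and transversal junctions, where no edge is tangent to the vertical line through a junction. Then

$$
c\,m^{-2}\le\mathcal V(m)\le C\,m^{-2}\log^{92}m . \tag{1.3}
$$

The lower bound holds for every reconstruction method. Thus total variation with a suitable mask is nearly minimax optimal on $\mathcal B$. The result is asymptotic, and we have not optimised the power of the logarithm. We allow small data errors, but do not study the regime in which noise dominates.

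The construction was suggested by [18], where the design variables are real weights on lines, and the learned weights decay towards a threshold frequency. Our mask consists of polylogarithmically many lines, in two directions. On the lines of the main direction, the weights decay exponentially, also along each line. The lines confine aliasing to columns of the image. The exponential weights allow the error to be multiplied by analytic cut-off functions without increasing the data term. Together, these properties give a Caccioppoli-type inequality for the minimiser. The use of analyticity follows the idea of Combes and Thomas [7]. Our dual fields decay quadratically from the edges, as in [4, 10].

In Section 2 we state the assumptions and define the mask. We construct the dual field and the cut-off functions in Section 3, and prove the error estimate in Section 4. Section 5 contains the lower bounds. We leave the construction of a mollifier to Appendix A.

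### Notation and basic concepts

We write $\hat u(k)=\int u(x)e^{-2\pi ik\cdot x}\,dx$ and $Q_M=\{k\in\mathbb Z^2:|k|_\infty\le M\}$. For $u\in BV(\mathbb T^2)$, we have $\mathrm{TV}(u)=|Du|(\mathbb T^2)$. We use the product rule, slicing, the coarea formula, and the inequality $\|u\|_2\le|\hat u(0)|+C\,\mathrm{TV}(u)$; see [2]. The total mass of a measure $\mu$ is $\|\mu\|$. The distance to the empty set is taken to be $1$.

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the number $B$ of Assumption 2.1, unless stated otherwise. The mask depends on an integer $L$, always large in terms of $B$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(L^{-j})$ for every $j$. We set

$$
\ell=\log L,\quad L'=\lceil L\ell^2\rceil,\quad p=2L'+1,\quad N=\lfloor L\ell^{-3}\rfloor,\quad \beta=L\ell^{-8},\quad r=\ell^{10}/L .
$$

By Lemma A.1, for large $M$ there is a real, even trigonometric polynomial $K_M$ with spectrum in $Q_M$ such that

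$$
\hat K_M=1\text{ on }Q_{M/4},\qquad\|K_M\|_1\lesssim1,\qquad\int_{|y|_\infty>5M^{-1}\log^2M}|K_M|\lesssim2^{-\log^2M}. \tag{1.4}
$$

For $M=L$ and $M=4L$, the last integral is negligible, and the radius in it is $o(1/N)$.

## 2 The images and the mask

We describe the images in Section 2.1 and the mask in Section 2.2. In Section 2.3 we estimate the aliasing caused by the mask.

### 2.1 Assumptions

**Assumption 2.1.** Let $B\ge100$. The image $b:\mathbb T^2\to[0,1]$ is constant on each connected component of the complement of $\Gamma=\Gamma_1\cup\dots\cup\Gamma_I$, where $I\le B$ and $\Gamma_i=\{f_i=0\}\ne\emptyset$. We call $Z=\bigcup_{i\ne j}\Gamma_i\cap\Gamma_j$ the set of *junctions*, and write $X$ for the set of their first coordinates. We suppose that

1. $\|f_i\|_{C^2}\le B$ and $|f_i|+|\nabla f_i|\ge1$;
2. $|f_i|+|f_j|+|\det(\nabla f_i,\nabla f_j)|\ge1$ for $i\ne j$;
3. $|f_i|+|\partial_2f_i|\ge1$ on $X\times\mathbb T$.

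We write $\mathcal B$ for the class of these images.

**Remark 2.2 (Interpretation).** Up to a scaling of the $f_i$, the first two conditions say that the curves are regular and cross transversally. The image need not jump along a whole curve. Corners, T-junctions, and meetings of several edges are therefore allowed, but cusps are not. The third condition is one of general position. It allows vertical tangents everywhere except on the vertical lines through the junctions.

The implicit and inverse function theorems give the following, with constants that depend only on $B$.

- **(G1)** The set $\Gamma$ is covered by $O(1)$ graphs $x_2=\gamma(x_1)$ or $x_1=\gamma(x_2)$ of periodic $O(1)$-Lipschitz functions. For some $r_0\gtrsim1$, the graphs of the first kind cover the part of $\Gamma$ where $\operatorname{dist}(x_1,X)\le r_0$.
- **(G2)** We have $\#Z\lesssim1$ and $|f_i|\asymp\operatorname{dist}(\cdot,\Gamma_i)$. For $j\ne i$, we have $|f_j|\gtrsim\operatorname{dist}(\cdot,Z)$ on $\Gamma_i$.

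In particular, $\mathrm{TV}(b)\lesssim1$.

### 2.2 The mask

Let $P:\mathbb Z\to[0,p]$ be even and $p$-periodic, with $P(0)=1$. Define

$$
c_j=\frac1p\sum_{|\kappa|\le L'}(P(\kappa)-1)e^{2\pi i\kappa j/p}\qquad(0\le j<p).
$$

We call $P$ *admissible* if it has at most $10\ell^{34}$ non-zero values in a period, and

$$
|c_0+\dots+c_j|\le\ell^{-15}\qquad(0\le j<p). \tag{2.1}
$$

For an admissible $P$, our mask is $W=W_1+W_2$, where

$$
W_1(k)=\frac{L^{40}\,P(k_2)}{\cosh(k_1/L)\cosh(k_2/L)}\,1_{Q_{L'}}(k),\qquad W_2(k)=L^{20}\,P(k_1)\,1_{Q_L}(k). \tag{2.2}
$$

It depends neither on the image nor on $B$, and $\#\operatorname{supp}W\lesssim L\ell^{36}$. Randomly chosen lines with density compensation are admissible:

**Lemma 2.3.** *Let $R=\ell^{33}$ and $\pi_\kappa=\min\{1,R/\kappa\}$. Independently for $1\le\kappa\le L'$, set $P(\kappa)=1/\pi_\kappa$ with probability $\pi_\kappa$, and $P(\kappa)=0$ otherwise. Then $P$ is admissible with probability tending to one as $L\to\infty$.*

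*Proof.* The number of non-zero values has mean at most $5R\ell$ and variance $O(R\ell)$. The first requirement follows from Chebyshev's inequality.

Summing a geometric series, we write $c_0+\dots+c_j=\sum_{\kappa=1}^{L'}(P(\kappa)-1)a_\kappa$ with real coefficients $|a_\kappa|\le 2/(p\sin(\pi\kappa/p))\le1/\kappa$. The terms are independent, centred, and bounded by $1/R$. Their total variance is at most $\sum_\kappa1/(R\kappa)\le2\ell/R$. By Bernstein's inequality, (2.1) fails for a given $j$ with probability at most $2e^{-\ell^2/5}$. A union bound finishes the proof. ∎

### 2.3 Aliasing estimates

We fix an admissible $P$, and write $P_i$ for the Fourier multiplier with symbol $P(k_i)$. The aliasing operator $E=P_2-\mathrm{Id}$ is a sum of vertical translations:

$$
Ef(x)=\sum_{j=0}^{p-1}c_j\,f(x_1,x_2-j/p).
$$

Both $E$ and $P_2^{1/2}$ commute with multiplication by functions of $x_1$.

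We call a Borel set *thin* if each of its vertical sections is covered by $O(1)$ intervals of length $O(r)$. An $O(r)$-neighbourhood of an $O(1)$-Lipschitz graph $x_2=\gamma(x_1)$ is thin.

**Lemma 2.4.** *Let $T$ be thin. For a vector-valued measure $\mu$ and $f\in BV(\mathbb T^2)$,*

$$
|E\mu|(T)\lesssim\ell^{-3}\|\mu\|,\qquad\int_T|Ef|\lesssim\ell^{-5}L^{-1}\,\mathrm{TV}(f).
$$

*Moreover, $\|E\mu\|\le p\|\mu\|$ and $\|Ef\|_1\le\mathrm{TV}(f)$. The same holds with the coordinates exchanged.*

*Proof.* By (2.1), $|c_j|\le2\ell^{-15}$. For every $x$, at most $O(pr)=O(\ell^{12})$ of the points $(x_1,x_2+j/p)$ lie in $T$. This gives the estimates for $\mu$.

Since $\sum_jc_j=P(0)-1=0$, summation by parts bounds $|Ef(x)|$ almost everywhere by $\ell^{-15}$ times the variation of $f(x_1,\cdot)$. Integration gives the estimates for $f$. ∎

## 3 Calibrations and cut-off functions

We now fix $b\in\mathcal B$. In Section 3.1 we construct an approximate dual field for $b$. In Section 3.2 we construct cut-off functions, and in Section 3.3 we show how they act on the data term. All these functions extend holomorphically to a neighbourhood of the strip

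$$
\Sigma=\{x\in\mathbb C^2/\mathbb Z^2:|\operatorname{Im}x|_\infty\le1/N\}.
$$

We use repeatedly that a trigonometric polynomial of degree at most $N$ is bounded on $\Sigma$ by a constant times its maximum on $\mathbb T^2$.

### 3.1 An approximate calibration

Let $\tilde f_i=K_N*f_i$. By (1.4) and Jackson's theorem,

$$
\|\tilde f_i-f_i\|_\infty\lesssim N^{-2},\qquad\|\nabla\tilde f_i-\nabla f_i\|_\infty\lesssim N^{-1},\qquad\|\tilde f_i\|_{C^2}\lesssim1. \tag{3.1}
$$

Let $\sigma_i(y)$ be the sign of the jump of $b$ in the direction $\nabla f_i$ at a measurably chosen point of $\Gamma_i$ nearest to $y$. We take the sign to be zero at junctions. Let $s_i$ be the convolution of $\sigma_i$ with the Gaussian of standard deviation $1/N$. Put

$$
t_i=N\tilde f_i,\qquad g_i=e^{-t_i^2},\qquad n_i=\frac{\nabla\tilde f_i}{(\tilde f_i^2+\nabla\tilde f_i\cdot\nabla\tilde f_i)^{1/2}},
$$

and

$$
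z=\sum_i s_i\,n_i\,g_i\prod_{j\ne i}(1-g_j),\qquad\omega=1-\sum_ig_i\prod_{j\ne i}(1-g_j).
$$

**Lemma 3.1.** *Write $Db=\nu|Db|$. For every large $N$, the following hold.*

1. *The field $z$ is holomorphic and $O(1)$ on $\Sigma$. In particular, $|\nabla z|\lesssim N$ on $\mathbb T^2$.*
2. *On $\mathbb T^2$ we have $|z|\le1-\omega\le\sum_ig_i$, as well as $\omega\ge\prod_i(1-g_i)$ and $\omega\ge\min\{g_i,1-g_i\}$ for each $i$.*
3. *For some $c\gtrsim1$, we have $1-z\cdot\nu\lesssim N^{-2}+e^{-cN\operatorname{dist}(\cdot,Z)}$ at $|Db|$-almost every point.*

*Proof.* (1) By (3.1), the values of $\tilde f_i$ and $\nabla\tilde f_i$ at $x\in\Sigma$ differ by $O(1/N)$ from those at $\operatorname{Re}x$. Hence $\operatorname{Im}t_i=O(1)$, and the radicand in $n_i$ has real part at least $1/4$. An imaginary shift of size $1/N$ multiplies the modulus of the Gaussian by $O(1)$. Thus all the factors of $z$ are bounded. The gradient bound is Cauchy's estimate.

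(2) The first inequalities follow from $|s_i|,|n_i|\le1$. Consider independent events with probabilities $g_i$. Then $\omega$ is the probability that the number of occurring events is not one. This happens if none occurs. Also, whatever the other events do, it happens for at least one of the two outcomes of the $i$th event.

(3) Let $x\in\Gamma_i\setminus Z$ and $d=\operatorname{dist}(x,Z)$. The jump of $b$ is constant along $\Gamma_i$ between junctions. Hence $\sigma_i$ is constant on a ball of radius $\gtrsim d$ around $x$, and $|s_i(x)-\sigma_i(x)|\lesssim e^{-cNd}$. By (3.1), at $x$ we have

$$
1-g_i\lesssim N^{-2},\qquad 1-n_i\cdot\frac{\nabla f_i}{|\nabla f_i|}\lesssim\tilde f_i^2+|\nabla\tilde f_i-\nabla f_i|^2\lesssim N^{-2}.
$$

For $j\ne i$, (G2) gives $g_j(x)\lesssim e^{-|t_j(x)|}\lesssim e^{-cNd}$. Since $\nu=\sigma_i\nabla f_i/|\nabla f_i|$, the claim follows. ∎

### 3.2 Cut-off functions

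By Jackson's theorem, we can approximate the graphs of the first kind in (G1) to accuracy $O(1/N)$ by real trigonometric polynomials $\gamma_j$ of degree at most $N$, with $|\gamma_j'|\lesssim1$. Define

$$
\xi(x)=e^{\ell^2}\sum_j\operatorname{sech}\big(\beta\sin\pi(x_2-\gamma_j(x_1))\big),\qquad\chi=\frac{\xi}{1+\xi},
$$

$$
\frac1{\rho(x_1)}=1+\sum_{y\in X}\big(\sin^2\pi(x_1-y)+\beta^{-2}\big)^{-1/2},\qquad\psi=e^{-\ell^2\rho}.
$$

Thus $\chi$ selects a tube around the graphs, and $\psi$ selects the columns near the junctions. Finally, set

$$
a=\psi(1-\chi),\qquad\theta=1-\psi\chi=1-\psi+a .
$$

On the real torus, $\rho\le1$, $|\rho'|\le\pi$, and $\rho\asymp\operatorname{dist}(x_1,X)+1/\beta$.

**Lemma 3.2.** *The functions $\xi$, $\chi$, and $\psi$ are holomorphic near $\Sigma$, and on $\Sigma$ they satisfy $\operatorname{Re}\xi\ge0$ and $|\chi|,|\psi|\le1$. On $\mathbb T^2$, the following hold.*

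1. *$|\nabla\chi|\lesssim\beta\chi(1-\chi)$, $\ |\nabla a|\lesssim\ell^2a+\beta\chi a$, and $|\nabla\theta|\lesssim\ell^2\chi+\beta\chi a$.*
2. *$\chi$ is negligible outside the thin set $T$ of points within vertical distance $r$ of the graphs of the $\gamma_j$.*
3. *$\theta\gtrsim\rho\gtrsim1/\beta$ and $a\lesssim\theta\omega+\mathrm{negl}$.*
4. *$\int\rho^{-1}\,d|Db|\lesssim\ell$ and $\Delta:=\int\theta\,(1-z\cdot\nu)\,d|Db|\lesssim\ell^{13}L^{-2}$.*

*Proof.* On $\Sigma$, the arguments of $\operatorname{sech}$ have imaginary part $O(\beta/N)=o(1)$. Hence each term of $\xi$ has positive real part. Likewise, $\sin^2\pi(x_1-y)+\beta^{-2}$ has positive real part, and therefore so does $\rho$. This proves the first claim.

(1) follows from $|\nabla\xi|\lesssim\beta\xi$ and $|\psi'|\lesssim\ell^2\psi$.

(2) Outside $T$, the arguments of $\operatorname{sech}$ have modulus at least $2\beta r=2\ell^2$. Thus $\xi\lesssim e^{-\ell^2}$.

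(3) We have $\theta\ge1-\psi\gtrsim\rho$ and $a\le\theta$. If all $|t_i(x)|\ge1$, then $\omega(x)\gtrsim1$ by Lemma 3.1. Otherwise $x$ is within $O(1/N)$ of $\Gamma$, and we show that $a(x)$ is negligible. If $\operatorname{dist}(x_1,X)\ge r_0/2$, then $\psi(x_1)$ is negligible. If not, $x$ is within $O(1/N)$ of the graph of some $\gamma_j$, so $\xi(x)\gtrsim e^{\ell^2}$.

(4) The first bound follows from (G1) and $\int_{\mathbb T}\rho^{-1}\lesssim\ell$. On $\Gamma$, the previous argument gives $\theta\lesssim\ell^2(\operatorname{dist}(\cdot,Z)+1/\beta)$. Lemma 3.1 (3) then yields $\Delta\lesssim N^{-2}+\ell^2/(\beta N)\lesssim\ell^{13}L^{-2}$. ∎

Combining Lemma 2.4 with Lemma 3.2 (1) and (2), we obtain for all $f\in BV(\mathbb T^2)$

$$
\|\chi Ef\|_1\lesssim\ell^{-5}L^{-1}\,\mathrm{TV}(f),\qquad\mathrm{TV}(\chi Ef)\lesssim\ell^{-3}\,\mathrm{TV}(f). \tag{3.2}
$$

### 3.3 Analytic multipliers

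The next lemma is the reason for the weights in (2.2). On real $L^2(\mathbb T^2)$, define

$$
\langle f,f'\rangle_H=\sum_k\frac{\hat f(k)\overline{\hat f'(k)}}{\cosh(k_1/L)\cosh(k_2/L)} .
$$

**Lemma 3.3.** *For real $f\in L^2(\mathbb T^2)$, we have $\|\psi f\|_H\le\|f\|_H$ and $\langle\xi f,f\rangle_H\ge0$.*

*Proof.* With respect to the $L^2$ pairing, the norm dual to $\|\cdot\|_H$ is given by

$$
\|\zeta\|_*^2=\sum_k|\hat\zeta(k)|^2\cosh(k_1/L)\cosh(k_2/L)=\frac14\sum_{y}\int_{\mathbb T^2}|\zeta(x+iy)|^2\,dx,
$$

where $y$ ranges over $\{\pm1/(4\pi L)\}^2$. The points $x+iy$ lie in the interior of $\Sigma$. Lemma 3.2 therefore gives $\|\psi\zeta\|_*\le\|\zeta\|_*$ and $\langle\xi\zeta,\zeta\rangle_*\ge0$. This holds first for real trigonometric polynomials $\zeta$, and then for all real $\zeta$ with $\|\zeta\|_*<\infty$.

The first claim follows by duality. For the second, take $\hat\zeta(k)=\hat f(k)/(\cosh(k_1/L)\cosh(k_2/L))$. Then $\langle\xi f,f\rangle_H=\int f\,\xi\zeta=\langle\zeta,\xi\zeta\rangle_*$. ∎

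## 4 Error analysis

We allow the data to come from a perturbed image $b+\eta$, where

$$
\delta:=\|\eta\|_1+\mathrm{TV}(\eta)\le1 .
$$

Throughout this section, $u\in S(W;b+\eta)$ for the mask (2.2). Such a minimiser exists by compactness in $BV$. We split the error into low and high frequencies:

$$
v=u-b-\eta,\qquad\bar v=K_L*v,\qquad h=v-\bar v .
$$

We measure it by the weighted excess

$$
\mathcal E=\int\theta\,d\mu+\ell^{13}L^{-2}+\delta,\qquad\text{where}\quad\mu=|Du|-z\cdot Du\ge\omega|Du|.
$$

In Section 4.1 we bound the error in terms of $\mathcal E$. In Section 4.2 we construct a competitor for $u$, which we use in Section 4.3 to bound $\mathcal E$.

### 4.1 Estimates in terms of the excess

Since $|Dv|\le|Du|+|Db|+|D\eta|$ and $\omega\le1-z\cdot\nu$, Lemma 3.2 (3) and (4) give

$$
\int\theta\omega\,d|Dv|+\int a\,d|Dv|\lesssim\mathcal E. \tag{4.1}
$$

Comparing $u$ with $b+\eta$ in the inner objective gives $\mathrm{TV}(v)+\sum_kW(k)|\hat v(k)|^2\lesssim1$. Hence $|\hat v(0)|\lesssim L^{-20}$ and $\|v\|_2\lesssim1$. As $P\le p$, we also get

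$$
\|P_i\bar v\|_2+\|P_iD\bar v\|_2\lesssim L^{-8}\qquad(i=1,2). \tag{4.2}
$$

Since $\mathcal E\ge L^{-2}$, we can absorb such terms, and negligible ones, without further comment.

**Lemma 4.1.** *We have*

$$
\|\bar v\|_1+\|D\bar v\|_1\lesssim\mathcal E,\qquad\int\chi|\bar v|\lesssim\ell^{-5}L^{-1}\mathcal E,\qquad\Big|\int\theta z\cdot dDv\Big|\lesssim\ell^{-3}\mathcal E .
$$

*Proof.* Let $U_s$ be the $s$-neighbourhood of the union of $\Gamma$ and the graphs of the $\gamma_j$. By (G1), $U_{3r}$ is covered by a thin set and a set that is thin after exchanging the coordinates. On the former we write $D\bar v=P_2D\bar v-ED\bar v$, and on the latter we use $P_1$ in the same way. Lemma 2.4 and (4.2) give

$$
\int_{U_{3r}}|D\bar v|\lesssim\ell^{-3}\|D\bar v\|_1+L^{-8}. \tag{4.3}
$$

Outside $U_{2r}$, the function $\chi$ is negligible, and $|t_i|\gtrsim Nr\asymp\ell^7$ for all $i$. Thus $z$ is negligible there, and $\theta\omega\ge1/2$. By (1.4) and (4.1),

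$$
\int_{U_{3r}^c}|D\bar v|\lesssim|Dv|(U_{2r}^c)+\mathrm{negl}\lesssim\mathcal E .
$$

Adding (4.3) gives $\|D\bar v\|_1\lesssim\mathcal E$, and hence the first claim. The second follows from $\bar v=P_2\bar v-E\bar v$, (4.2), and (3.2).

The field $\theta z$ is holomorphic and bounded on $\Sigma$, so its Fourier coefficients are $O(e^{-2\pi|k|_\infty/N})$. Their sum outside $Q_{L/4}$ is negligible. Therefore $\int\theta z\cdot dDv=\int\theta z\cdot D\bar v+\mathrm{negl}$, and (4.3) gives the third claim. ∎

For a Borel function $0\le g\le1$, let $g^*(x)$ be its supremum over the square $|y-x|_\infty<6\ell^2/L$. Writing $h=\int K_L(y)(v-v(\cdot-y))\,dy$ and integrating along segments, we obtain

$$
\int g|h|\lesssim N^{-1}\int g^*\,d|Dv|+\mathrm{negl}. \tag{4.4}
$$

**Lemma 4.2.** *We have $\|h\|_1\lesssim\ell^{-5/2}\mathcal E$, and hence $\|v\|_1\lesssim\mathcal E$.*

*Proof.* Let

$$
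O=\{\min_i|t_i|\ge1\}\cup\bigcup_i\{1\le|t_i|\le2\}.
$$

Each $t_i$ changes by $o(1)$ over the distance $6\ell^2/L$. Thus $1_O^*\lesssim\sqrt\omega$ by Lemma 3.1 (2), and (4.4) gives

$$
\int_O|h|\lesssim N^{-1}\int\sqrt\omega\,d|Dv|+\mathrm{negl}. \tag{4.5}
$$

On the remaining sets $\{|t_i|<1\}$ we use a Hardy inequality. Let $\tau$ be the odd function with $\tau(t)=\max\{0,\min\{t,2-t\}\}$ for $t\ge0$, and put

$$
Y=N^{-1}\tau(t_i)\,\nabla\tilde f_i/|\nabla\tilde f_i|^2 .
$$

This Lipschitz field is supported in $\{|t_i|\le2\}$. There $|\nabla\tilde f_i|\ge1/2$ and $\operatorname{div}Y=\tau'(t_i)+O(1/N)$. Moreover, $|Y|\lesssim N^{-1}\sqrt\omega$ by Lemma 3.1 (2). Integrating $|h|\operatorname{div}Y$ by parts gives

$$
\frac12\int_{\{|t_i|<1\}}|h|\le\int|Y|\,d|Dh|+2\int_{\{1\le|t_i|\le2\}}|h| .
$$

We sum over $i$ and use (4.5), $|Dh|\le|Dv|+|D\bar v|$, and Lemma 4.1. With the Cauchy–Schwarz inequality, (4.1), and $\theta\gtrsim\rho$, this yields

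$$
N\|h\|_1\lesssim\int\sqrt\omega\,d|Dv|+\mathcal E\lesssim\Big(\mathcal E\int\rho^{-1}\,d|Dv|\Big)^{1/2}+\mathcal E. \tag{4.6}
$$

To estimate the last integral, write $|Du|=\mu+z\cdot(Db+D\eta+Dv)$. We have $\rho^{-1}\lesssim\beta\lesssim\beta^2\theta$ and $|\operatorname{div}(z/\rho)|\lesssim\beta N$. Lemmas 3.2 (4) and 4.1 therefore give

$$
\int\rho^{-1}\,d|Dv|\lesssim\ell+\beta^2\mathcal E+\beta N\|v\|_1\lesssim\ell+\beta N(\mathcal E+\|h\|_1).
$$

We insert this into (4.6). Since $\beta/N\asymp\ell^{-5}$,

$$
\|h\|_1\lesssim N^{-1}\sqrt{\ell\mathcal E}+\ell^{-5/2}(\mathcal E+\|h\|_1).
$$

The first term is $O(\ell^{-3}\mathcal E)$, because $\mathcal E\ge\ell^{13}L^{-2}$. Absorbing $\|h\|_1$ finishes the proof. ∎

We can now bound the cost of cutting the error.

**Lemma 4.3.** *We have $\int|v||\nabla\theta|\lesssim\ell^{-1/2}\mathcal E$ and $\mathrm{TV}(av)\lesssim\ell^2\mathcal E$.*

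*Proof.* Since $|\nabla a|\lesssim\beta a$, we have $a^*\lesssim a$. By (4.4), (4.1), and Lemma 4.1,

$$
\beta\int\chi a|v|\le\beta\int a|h|+\beta\int\chi|\bar v|\lesssim\ell^{-5}\mathcal E .
$$

By Lemmas 4.1 and 4.2,

$$
\ell^2\int\chi|v|\le\ell^2\|h\|_1+\ell^2\int\chi|\bar v|\lesssim\ell^{-1/2}\mathcal E .
$$

Lemma 3.2 (1) now gives the first claim. It also gives

$$
\mathrm{TV}(av)\lesssim\int a\,d|Dv|+\ell^2\|v\|_1+\beta\int\chi a|v|\lesssim\ell^2\mathcal E. \qquad∎
$$

### 4.2 Localisation of the error

We would like to replace the error $v$ by $\psi\chi v$. This may increase the data term, because the discarded part may cancel the retained part in the measurements. The next lemma corrects for this at a small cost in total variation.

**Lemma 4.4.** *There is $q\in BV(\mathbb T^2)$ with $\mathrm{TV}(q)\lesssim\ell^{-1}\mathcal E$ such that $w=\psi\chi v+q$ satisfies*

$$
\sum_kW(k)\operatorname{Re}\Big[\hat v(k)\,\overline{\big(\hat v(k)-\hat w(k)\big)}\Big]\ge-CL^{-14}. \tag{4.7}
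$$

*Proof.* By (3.2), the operator $\chi E$ has norm $O(\ell^{-3})$ on $BV(\mathbb T^2)$. We can therefore solve

$$
\varphi+\chi E\varphi=av \tag{4.8}
$$

by a Neumann series. Put $q=\chi E\varphi$. Then (3.2) and Lemma 4.3 give

$$
\mathrm{TV}(q)\lesssim\ell^{-3}\,\mathrm{TV}(av)\lesssim\ell^{-1}\mathcal E .
$$

The $BV$ norms of $\varphi$ and $w$ are $O(L)$. By (4.8), $w=\psi v-\varphi$. Multiplying (4.8) by $1+\xi$ gives $\varphi+\xi P_2\varphi=\psi v$. Hence

$$
\psi v=\varphi+w,\qquad w=\xi P_2\varphi. \tag{4.9}
$$

We first treat $W_1$. Let $A=P_2^{1/2}$. By (4.9) and Lemma 3.3,

$$
\langle Aw,A\varphi\rangle_H=\langle\xi P_2\varphi,P_2\varphi\rangle_H\ge0 .
$$

Since $A$ commutes with $\psi$, a second use of Lemma 3.3 gives

$$
\|Aw\|_H\le\|Aw+A\varphi\|_H=\|\psi Av\|_H\le\|Av\|_H. \tag{4.10}
$$

Outside $Q_{L'}$, the weight in $\langle\cdot,\cdot\rangle_H$ is at most $2e^{-\ell^2}$. The contribution of $W_1$ to (4.7) is therefore $L^{40}\langle Av,Av-Aw\rangle_H+\mathrm{negl}$, and the first term is non-negative by (4.10). For the same reason, $\sum_kW_1(k)|\hat v(k)|^2\lesssim1$ implies $\|Av\|_H\lesssim L^{-20}$.

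To treat $W_2$, we show that $w$ has almost no spectrum in $Q_L$. Let $\bar w=K_{4L}*w$. By (4.10),

$$
\|P_2\bar w\|_2\lesssim\sqrt p\,\|Aw\|_H\lesssim L^{-19}.
$$

The function $w=\chi(\psi v+E\varphi)$ has negligible $L^1$ norm outside $T$. By (1.4), the same holds for $\bar w$ outside the $r$-neighbourhood $T'$ of $T$, which is thin. Lemma 2.4 gives

$$
\|\bar w\|_1\le\int_{T'}|P_2\bar w-E\bar w|+\mathrm{negl}\lesssim L^{-19}+\ell^{-3}\|\bar w\|_1 .
$$

Thus $|\hat w(k)|\le\|\bar w\|_1\lesssim L^{-19}$ for $k\in Q_L$. By Young's inequality, the contribution of $W_2$ to (4.7) is at least

$$
-\frac14\sum_kW_2(k)|\hat w(k)|^2\ge-C\,L^{20}\,p\,L^2\,L^{-38}\ge-CL^{-14}. \qquad∎
$$

### 4.3 The main estimate

**Theorem 4.5.** *Let $L$ be large in terms of $B$, and let $W$ be the mask (2.2) for an admissible $P$. Suppose that $b$ satisfies Assumption 2.1, and that $\delta=\|\eta\|_1+\mathrm{TV}(\eta)\le1$. Then every $u\in S(W;b+\eta)$ satisfies*

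$$
\|u-b\|_1\lesssim L^{-2}\log^{13}L+\delta .
$$

*If $\delta\le L^{-2}$, then also $\|u-b\|_2^2\lesssim L^{-2}\log^{20}L$.*

*Proof.* Take $q$ and $w$ from Lemma 4.4. For $0<t<1$, consider the competitor

$$
u_t=u-t(v-w)=(1-t\theta)u+t\theta(b+\eta)+tq .
$$

The product rule gives

$$
\frac{\mathrm{TV}(u_t)-\mathrm{TV}(u)}{t}\le-\int\theta\,d|Du|+\int\theta\,d|Db|+\delta+\int|v||\nabla\theta|+\mathrm{TV}(q).
$$

By (4.7), the derivative of the data term at $t=0$ is at most $CL^{-14}$. Since $u$ is a minimiser, letting $t\to0$ and using Lemmas 4.3 and 4.4 yields

$$
\int\theta\,d|Du|-\int\theta\,d|Db|\le\delta+C\ell^{-1/2}\mathcal E .
$$

By the definitions of $\mu$ and $\Delta$,

$$
\int\theta\,d\mu=\int\theta\,d|Du|-\int\theta\,d|Db|+\Delta-\int\theta z\cdot d(Dv+D\eta).
$$

Lemmas 3.2 (4) and 4.1 now give $\mathcal E\lesssim\ell^{13}L^{-2}+\delta+\ell^{-1/2}\mathcal E$. For large $L$, it follows that

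$$
\mathcal E\lesssim\ell^{13}L^{-2}+\delta .
$$

Lemma 4.2 proves the first claim.

For the second claim, write $u=u_0+u_++u_-$, where $u_+=\max\{u-1,0\}$ and $u_-=\min\{u,0\}$. By the coarea formula, $|Du|=|Du_0|+|Du_+|+|Du_-|$. As $|z|\le1$ and $|u_\pm|\le|u-b|$, we obtain

$$
\mathrm{TV}(u_\pm)\le\|\mu\|+\int z\cdot dDu_\pm\lesssim\beta\mathcal E+N\|u-b\|_1\lesssim N\mathcal E .
$$

Hence $\|u_\pm\|_2\lesssim N\mathcal E$. Both $u_0$ and $b$ take values in $[0,1]$, so $\|u_0-b\|_2^2\le\|u-b\|_1$. Altogether, $\|u-b\|_2^2\lesssim\mathcal E+N^2\mathcal E^2\lesssim\ell^{20}L^{-2}$. ∎

**Remark 4.6 (Noise).** Since $W$ is even and $u$ is real, only the conjugate-symmetric part of the measurement noise affects the minimisers. If the noise has Euclidean norm $\varepsilon$, this part consists of the Fourier coefficients of a real trigonometric polynomial $\eta$ with $\delta\lesssim L'\varepsilon$. Theorem 4.5 thus covers sufficiently small noise, as well as deviations from the image model.

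## 5 Lower bounds

We first show that the exponent in Theorem 4.5 cannot be improved on $\mathcal B$. We then examine a single image with a corner.

### 5.1 Arbitrary masks and reconstruction methods

The following is a standard Borsuk–Ulam argument, in the form of Hobby and Rice [9].

**Proposition 5.1.** *For any $\Lambda\subset\mathbb Z^2$ with $\#\Lambda\le m$, there are $b,b'\in\mathcal B$ with $\hat b=\hat b'$ on $\Lambda$ and $\|b-b'\|_2^2=\|b-b'\|_1\gtrsim m^{-2}$.*

*Proof.* Let $n=4m$, and fix a non-zero $\zeta\in C_c^\infty(0,1)$. For $\alpha\in[-1,1]^n$, put

$$
h_\alpha(x_1)=c\,n^{-2}\sum_{j=1}^n\alpha_j\,\zeta(nx_1-j+1),\qquad b_\alpha=1_{\{\sin2\pi x_2>h_\alpha(x_1)\}} .
$$

For a small absolute constant $c$, Assumption 2.1 holds with the single function $f_1=2(\sin2\pi x_2-h_\alpha)$.

For $y$ in the unit sphere of $\mathbb R^{2m+1}$, divide $[0,n]$ into consecutive intervals of lengths $ny_i^2$. Consider the function equal to $\operatorname{sign}y_i$ on the $i$th interval, and let $\alpha_j(y)$ be its integral over $[j-1,j]$. The map $\alpha$ is odd and continuous, and at least $2m$ of its components have modulus one.

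The restriction of $\hat b_{\alpha(y)}-\hat b_{-\alpha(y)}$ to $\Lambda$ is an odd continuous map into $\mathbb R^{2m}$. By the Borsuk–Ulam theorem, it has a zero. At this zero, $\|b_\alpha-b_{-\alpha}\|_1\gtrsim\|h_\alpha\|_1\gtrsim m^{-2}$. ∎

**Corollary 5.2.** *For the class $\mathcal B$ of Assumption 2.1 and all large $m$, the value of the bilevel problem (1.1) satisfies*

$$
m^{-2}\lesssim\mathcal V(m)\lesssim m^{-2}\log^{92}m .
$$

*The upper bound is achieved by the mask (2.2). The lower bound holds for every method of reconstruction from $m$ prescribed Fourier samples.*

*Proof.* For the upper bound, apply Theorem 4.5 with $\eta=0$ and $L=\lfloor c\,m/\log^{36}m\rfloor$, where $c$ is small enough that $\#\operatorname{supp}W\le m$. For the lower bound, the two images of Proposition 5.1 give the same data. Any reconstruction is at distance at least $\|b-b'\|_2/2$ from one of them. ∎

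### 5.2 The effect of a corner

We say that $b$ has a *straight corner* if, near some point, it takes one value on a wedge of angle less than $\pi$ and a different value on the complement.

**Proposition 5.3.** *Let $b\in\mathcal B$ have a straight corner. For large $n$, the following hold with constants that depend on $b$.*

1. *For every mask $W$ supported in $Q_n$, every $u\in S(W;b)$ satisfies $\|u-b\|_1\gtrsim n^{-2}$.*
2. *There is $u$ with $\hat u=\hat b$ on $Q_n$ and $\mathrm{TV}(u)<\mathrm{TV}(b)$, for which both $\|u-b\|_1$ and $\|u-b\|_2^2$ are $\gtrsim n^{-3/2}$.*

*Proof.* Cut off an isosceles triangle with legs $\varepsilon/n$ from the tip of the wedge, and write $b+d_1$ for the result. This lowers the total variation by an amount $\gtrsim\varepsilon/n$. By Bernstein's inequality for trigonometric polynomials,

$$
\mathrm{TV}(K_{4n}*d_1)\lesssim n\|d_1\|_1\lesssim\varepsilon^2/n .
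$$

For a small fixed $\varepsilon$, the function $u_1=b+d_1-K_{4n}*d_1$ therefore satisfies

$$
\hat u_1=\hat b\text{ on }Q_n,\qquad\mathrm{TV}(u_1)\le\mathrm{TV}(b)-c/n,\qquad\|u_1-b\|_1+\|u_1-b\|_2^2\lesssim n^{-2}.
$$

(1) A minimiser has $\mathrm{TV}(u)\le F(u_1)\le\mathrm{TV}(b)-c/n$. Lemma 3.1 holds for any large $N$, and gives

$$
\mathrm{TV}(u)\ge\int z\cdot dDu\ge\mathrm{TV}(b)-C/N-CN\|u-b\|_1 .
$$

It remains to take $N$ to be a large multiple of $n$.

(2) Let $y$ be normal to a side of the wedge, with $|y|=\varepsilon'n^{-3/2}$. Put

$$
d_2=\tfrac12\big(b(\cdot+y)+b(\cdot-y)\big)-b .
$$

Then $\mathrm{TV}(b+d_2)\le\mathrm{TV}(b)$, while $|d_2|\gtrsim1$ on a set of measure $\gtrsim|y|$. By Taylor's formula and Bernstein's inequality,

$$
\|K_{4n}*d_2\|_1\lesssim n|y|^2,\qquad\|K_{4n}*d_2\|_2\lesssim\mathrm{TV}(K_{4n}*d_2)\lesssim n^2|y|^2 .
$$

For a small fixed $\varepsilon'$, the function $u_2=b+d_2-K_{4n}*d_2$ therefore has $\mathrm{TV}(u_2)\le\mathrm{TV}(b)+c/(2n)$ and $\hat u_2=\hat b$ on $Q_n$. The average $u=(u_1+u_2)/2$ has the required properties. ∎

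**Remark 5.4 (Interpretation).** By the first part with $n=L'$, the noise-free $L^1$ estimate of Theorem 4.5 is sharp up to logarithms for each image with a straight corner. The same part shows that a low-pass square of $m$ samples has $L^1$ error $\gtrsim m^{-1}$, whatever its weights.

By the second part, for every mask of bandwidth $O(m)$, including ours, the set $\{u:F(u)\le F(b)\}$ contains images with squared $L^2$ error $\gtrsim m^{-3/2}$. Arguments that bound the error on this whole set, as the usual null space and source condition arguments do, therefore cannot prove Theorem 4.5.

## Appendix A. A localised reproducing kernel

**Lemma A.1.** *For every large $M$, there is a real, even trigonometric polynomial $K_M$ with spectrum in $Q_M$ that satisfies (1.4).*

*Proof.* Let $V$ be a tensor-product de la Vallée Poussin kernel with spectrum in $Q_{3M/4}$, such that $\hat V=1$ on $Q_{M/2}$ and $\|V\|_1\lesssim1$. Put $j=\lceil\log^2M\rceil$, $n=\lfloor M/(4j)\rfloor$, and

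$$
D(t)=\frac1{2n+1}\sum_{|\kappa|\le n}e^{2\pi i\kappa t},\qquad G(x)=D(x_1)^jD(x_2)^j,\qquad K_M=VG .
$$

The polynomial $G$ has spectrum in $Q_{M/4}$, and its coefficients sum to $G(0)=1$. Hence $\hat K_M=\hat V*\hat G$ is supported in $Q_M$ and equals one on $Q_{M/4}$.

We have $|D|\le1$ everywhere, and $|D(t)|\le1/2$ for $1/n\le|t|\le1/2$. Since $1/n\le5M^{-1}\log^2M$ for large $M$, the two integral bounds follow. ∎

## References

[1] B. Adcock, N. Dexter, and Q. Xu, Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging, *SIAM J. Imaging Sci.* 14 (2021), arXiv:2009.08555.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] C. Boyer, J. Bigot, and P. Weiss, Compressed sensing with structured sparsity and structured acquisition, *Appl. Comput. Harmon. Anal.* 46 (2019).

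[4] E. J. Candès and C. Fernandez-Granda, Super-resolution from noisy data, *J. Fourier Anal. Appl.* 19 (2013).

[5] E. J. Candès, J. Romberg, and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, *IEEE Trans. Inform. Theory* 52 (2006).

[6] A. Chambolle, V. Duval, G. Peyré, and C. Poon, Geometric properties of solutions to the total variation denoising problem, *Inverse Problems* 33 (2017).

[7] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

[8] Y. De Castro, V. Duval, and R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, *Inverse Problems* 40 (2024).

[9] C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* 16 (1965).

[10] M. Holler and B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.

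[11] F. Krahmer and R. Ward, Stable and robust sampling strategies for compressive imaging, *IEEE Trans. Image Process.* 23 (2014).

[12] G. Kutyniok and W.-Q Lim, Optimal compressive imaging of Fourier data, *SIAM J. Imaging Sci.* 11 (2018), arXiv:1510.05029.

[13] M. Levinov, Y. Yomdin, and D. Batenkov, Algebraic reconstruction of piecewise-smooth functions of two variables from Fourier data, arXiv:2503.02254.

[14] G. Ongie, S. Biswas, and M. Jacob, Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples, arXiv:1703.01405.

[15] C. Poon, On the role of total variation in compressed sensing, *SIAM J. Imaging Sci.* 8 (2015), arXiv:1407.5339.

[16] C. Poon, On Cartesian line sampling with anisotropic total variation regularization, arXiv:1602.02415.

[17] F. Sherry, M. Benning, J. C. De los Reyes, M. J. Graves, G. Maierhofer, G. Williams, C.-B. Schönlieb, and M. J. Ehrhardt, Learning the sampling pattern for MRI, *IEEE Trans. Med. Imaging* 39 (2020).

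[18] E. Suonperä and T. Valkonen, Single-loop methods for bilevel parameter learning in inverse imaging, *J. Nonsmooth Anal. Optim.* 5 (2025), 15577, arXiv:2408.08123.

[19] E. Suonperä and T. Valkonen, Single-loop approaches to nonsmooth bilevel optimisation, arXiv:2606.19143.
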